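# The Limits of the Impossibility of Characterizing Distribution Learning

Claude

*Autonomous unpublished manuscript*

### When a dimension exists, and what this has to do with boosting

**Abstract.** Lechner and Ben-David proved that distribution learning has neither a sample complexity dimension nor a finitary characterization. They asked how such impossibility is connected to the gap between weak and strong learning. We determine how far their results extend.

Fix any universe of distributions over a countable domain, and consider learning its subclasses, either in total variation or under a bounded prediction loss. We prove that three properties are equivalent: a dimension exists, a finitary characterization exists, and learnability to one fixed accuracy implies learnability. Every universe without these properties contains learnable classes with arbitrarily slow rates.

For universes of densities the equivalence fails, but the two sufficient conditions for impossibility found by Lechner and Ben-David turn out to be necessary as well. We also determine which fixed families of marginals on a countable domain admit a characterization of the learnable concept classes. For convex families, the only possibility is finiteness of the VC-dimension on a subdomain.

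## 1 Introduction

The fundamental theorem of statistical learning [BEHW89] describes both the learnability and the sample complexity of a binary class by a single integer. Diakonikolas [Dia16] asked for an analogue in distribution learning. Benedek and Itai [BI91] asked for one in classification under a given family of marginals.

Lechner and Ben-David [LB23] showed that there is no such analogue in general. They gave two sufficient conditions for impossibility:

1. If the learning rates of the learnable classes are cofinal in $\mathbb N^{\mathbb N}$, then there is no sample complexity dimension (their Lemma 1).
2. If learnability is preserved by finite unions, and some learnable class approximates non-learnable classes arbitrarily well, then there is no finitary characterization (their Theorem 2).

Their constructions use classes that are learnable to a small accuracy but not to every accuracy. They close by asking how characterizability relates to the equivalence of weak and strong learning, which for binary classification is the boosting theorem [Sch90].

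Later work proves impossibility for scale-sensitive dimensions and for further tasks [LB26, HMPSW26]. We know of no earlier converse, that is, no result showing that a characterization must exist once an obstruction is absent.

### 1.1 Characterizing a restricted learning task

The theorems of [LB23] exclude a characterization that works for all classes at once. A much stronger statement would exclude one even for the subclasses of a prescribed family $U$, which we call a *universe*. We find exactly when this stronger statement holds.

- **Countable domains (Theorem 1).** Both impossibility theorems hold inside $U$ if and only if, for every $r>0$, some subclass of $U$ is learnable to accuracy $r$ but is not learnable. This answers the closing question of [LB23] for these tasks. It also shows that their two notions of characterization, which look unrelated, coincide.
- **Densities (Theorems 2 and 3).** Each of the two conditions above is necessary as well as sufficient. However, a dimension can exist without boosting, and boosting can hold without a dimension.
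- **A fixed family of marginals (Theorems 4–6).** The two notions again coincide, and are equivalent to a graded form of boosting. For convex families they hold only when learnability means finite VC-dimension on a subdomain. For general families no Borel criterion decides whether they hold.

### 1.2 Paper Outline

Section 2 introduces the model and some standard tools. Section 3 recalls the notions of characterization and compares them over countable domains. Section 4 treats densities, and Section 5 treats concept classes. Section 6 discusses the scope of the results. The appendix proves the lemmas of Section 2.

## 2 Setup

### 2.1 Learning model

A *task* consists of a domain $\mathcal Z$, a set $\mathcal F$ of outputs, and an excess loss $L:\mathcal F\times\Delta(\mathcal Z)\to[0,1]$. We consider two settings:

- $\mathcal Z$ is countable, and is identified with a subset of $\mathbb N$.
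- $\mathcal Z$ is standard Borel, $L=\mathrm{TV}$, and all distributions and outputs have densities with respect to a fixed probability measure $\mu$.

A learner is a measurable map $\mathcal Z^m\to\mathcal F$ with countable range. This is no restriction in the first setting. In the second, $L^1(\mu)$ is separable, so it costs an arbitrarily small amount of accuracy.

For a class $Q$ of distributions, let $m_Q(\epsilon,\delta)\in\mathbb N\cup\{\infty\}$ be the least sample size for which some learner has loss at most $\epsilon$ with probability at least $1-\delta$, for every $P\in Q$. Write
$$m_Q(\epsilon)=m_Q(\epsilon,1/7),\qquad \bar m_Q(\epsilon)=\sup\{m_F(\epsilon):F\subseteq Q\text{ finite}\}.$$
The class is *learnable* if $m_Q(\epsilon,\delta)$ is always finite, and *$r$-weakly learnable* if $m_Q(r)<\infty$. A collection of classes is *uniformly learnable* if $m_Q(\epsilon)$ is bounded over the collection for each $\epsilon$.

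**Definition 1.** A task is *regular* if it has the following two properties.

1. $\inf_fL(f,P)=0$ and $|L(f,P)-L(f,P')|\le2\,\mathrm{TV}(P,P')$.
2. There is a function $s$ such that, given any outputs $f_1,\dots,f_t$ and $s(t,\epsilon,\delta)$ samples from any $P$, one can select an output of loss at most $3\min_iL(f_i,P)+\epsilon$ with probability at least $1-\delta$.

Distribution learning is regular by the minimum distance method [DL01, Chapter 6]. Prediction under a loss in $[0,1]$, measured against the Bayes risk, is regular by validation. This includes the classification learning of distribution classes studied in [LB23]. All tasks below are regular.

### 2.2 Some basic tools

Let $B(f,r)=\{P:L(f,P)\le r\}$. A sequence of classes $(Q_t)_{t\ge1}$ is *$\gamma$-layered*, for $\gamma>0$, if there are measurable sets $G_1\supseteq G_2\supseteq\cdots$ with
$$P(G_t)\ge2\gamma\quad\text{and}\quad P(G_{t+1})\le\gamma\qquad\text{for all }P\in Q_t .$$
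Such classes are pairwise disjoint, and a sample reveals which of them contains the target. A related use of identifying mass appears in [BBKL23].

**Lemma 1.**

(a) If $Q$ is covered by $u$ classes with $m_{Q_i}(\epsilon,1/2)\le m$, then $m_Q(4\epsilon,\delta)\le tm+s(ut,\epsilon,\delta/2)$, where $t=\lceil\log_2(2/\delta)\rceil$.

(b) A class of TV-diameter at most $\epsilon/3$ has $m_Q(\epsilon)=0$. If $m_Q(\epsilon)\le m$ and every member of $Q'$ is within $\epsilon/(7m+7)$ of a member of $Q$, then $m_{Q'}(2\epsilon,2/7)\le m$.

(c) $m_Q(\epsilon,\delta+\delta')\le m_Q(r,\delta)+\sup_fm_{Q\cap B(f,r)}(\epsilon,\delta')$.

(d) If the classes $Q_t$ are $\gamma$-layered and uniformly learnable, then their union is learnable.

By (a), learnability only needs to be checked at confidence $1/2$, and it is preserved by finite unions. By (a) and (b), totally bounded classes are learnable. So is any sequence of distributions whose distance to a learnable class tends to zero.

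The next lemma is a compactness principle, in the tradition of the minimax theorems of statistical decision theory. See [ADDST24] for a version in supervised learning.

**Lemma 2.** There is a finite-valued function $c$ such that $\bar m_Q(\epsilon)\le m$ implies $m_Q(28\epsilon)\le c(\epsilon,m)$.

We also use a form of the packing bound of [BI91].

**Lemma 3.** Let $P_1,\dots,P_N$ have densities $p_i$ with respect to a probability measure, with $P_i(p_i>M)\le\gamma$. Suppose that no output has loss at most $\epsilon$ for two of them. If $m\ge m_{\{P_1,\dots,P_N\}}(\epsilon)$ and $m\gamma\le1/2$, then $N\le3M^m$.

## 3 Notions of characterization of learning tasks

### 3.1 Quantitative and qualitative characterizations

Fix a universe $U$. From now on a *class* is a subset of $U$. We relativize the definitions of [LB23] as follows.

**Definition 2.** A *weak dimension* is a map $d$ from classes to $\mathbb N\cup\{\infty\}$ that is finite exactly on the learnable classes, and satisfies $m_Q(\epsilon,\delta)\le f(d(Q),\epsilon,\delta)$ on them for some finite-valued $f$. It is *strong* if the bound can be taken of the form $f(d(Q))\,g(\epsilon,\delta)$.

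**Definition 3.** A *finitary characterization* is a countable set $W$ of properties of classes such that:

1. a class is non-learnable if and only if it has every property in $W$;
2. if $Q$ has a property $\alpha\in W$, then $Q$ has a finite subclass all of whose superclasses have $\alpha$.

Like the proofs in [LB23], we put no syntactic restriction on the properties.

**Definition 4.** The *rates are cofinal* if for every $g\in\mathbb N^{\mathbb N}$ some learnable class has $m_Q(1/j)\ge g(j)$ for all large $j$. The universe is *boostable* if, for some $r>0$, every $r$-weakly learnable class is learnable.

Cofinal rates exclude a weak dimension, because no countable set is cofinal in $\mathbb N^{\mathbb N}$ [LB23, Lemma 1].

### 3.2 A general obstruction

The following notion isolates what the diagonal arguments of [LB23] need.

**Definition 5.** A *ladder* is a sequence of non-learnable classes $H_1,H_2,\dots$ such that $\bigcup_kF_k$ is learnable for every choice of finite $F_k\subseteq H_k$.

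**Lemma 4.** If $U$ contains a ladder, then it has no finitary characterization, its rates are cofinal, and it is not boostable.

*Proof.* Suppose that $\{\alpha_k\}$ is a finitary characterization. Each $H_k$ has $\alpha_k$, with a finite witness $F_k$. The learnable class $\bigcup_kF_k$ then has every $\alpha_k$, a contradiction.

By Lemma 2 there are integers $a_1<a_2<\cdots$ with $\bar m_{H_k}(1/a_k)=\infty$. Given $g$, choose $F_k$ with $m_{F_k}(1/a_k)\ge\max_{j\le a_{k+1}}g(j)$. The union needs at least $g(j)$ samples at accuracy $1/j$, for every $j\ge a_1$.

Finally, suppose that $r$-weak learnability implies learnability. Then $\bar m_{H_k}(r/28)=\infty$ for all $k$, by Lemma 2. Choosing $F_k$ with $m_{F_k}(r/28)\ge k$ gives a non-learnable union, a contradiction. ∎

### 3.3 Comparing the notions over a countable domain

**Theorem 1.** For every regular task over a countable domain and every universe $U$, the following are equivalent.

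1. $U$ is boostable.
2. $U$ has a strong dimension.
3. $U$ has a weak dimension.
4. $U$ has a finitary characterization.
5. The rates are not cofinal.
6. For some $r>0$, the classes $U\cap B(f,r)$, $f\in\mathcal F$, are uniformly learnable.

When these hold, $d(Q)=m_Q(r/4)$ is a dimension, and there is a function $g$, independent of $Q$, with
$$m_Q(\epsilon,\delta)\le d(Q)\lceil\log_2(4/\delta)\rceil+g(\epsilon,\delta).\tag{1}$$

So a dimension, if there is one at all, can be made to enter the sample complexity additively.

*Proof.* Assume 6. Use Lemma 1(a) to learn $Q$ to accuracy $r$ with failure probability $\delta/2$, and then apply Lemma 1(c). This proves (1), and hence 1 and 2. The implications $2\Rightarrow3\Rightarrow5$ are immediate. For 4, let $\alpha_n$ say that some finite subclass has $m_F(r/112)\ge n$. A class with all these properties is non-learnable. A class that lacks one has $d(Q)<\infty$ by Lemma 2, so it is learnable.

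Now assume that 6 fails. By Lemma 4 it suffices to construct a ladder. Call a class *$k$-small* if it lies in some $B(f,1/k)$. Such a class needs no samples at accuracy $1/k$. By Lemma 2, for each $k$ there is an $\epsilon_k$ such that $m_F(\epsilon_k)$ is unbounded over the finite $k$-small classes. There are two cases.

*Case 1: for some $\rho\in(0,1)$, every class of TV-diameter at most $\rho$ is learnable.*

Let $\gamma=\rho/4$ and $U_N=\{P\in U:P([N,\infty))<2\gamma\}$. Partition $U_N$ into finitely many classes within which the restrictions to $[0,N)$ are at $\ell_1$-distance at most $\rho$. Each has TV-diameter at most $\rho/2+2\gamma=\rho$, so $U_N$ is learnable.

By Lemma 1(a), for all $k$ and $N$, the quantity $m_{F\setminus U_N}(\epsilon_k/4)$ is therefore still unbounded over the finite $k$-small classes $F$. Note that the accuracy does not depend on $N$.

Fix a sequence $k_1,k_2,\dots$ in which every positive integer occurs infinitely often, and let $N_1=0$. Given $N_t$, choose a finite $k_t$-small class $F_t$, disjoint from $U_{N_t}$, with $m_{F_t}(\epsilon_{k_t}/4)\ge t$. Then choose $N_{t+1}>N_t$ such that $P([N_{t+1},\infty))\le\gamma$ for all $P\in F_t$. The classes $F_t$ are $\gamma$-layered, and each
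$$H_k=\bigcup\{F_t:k_t=k\}$$
is non-learnable.

Choose a finite subclass of each $H_k$. Their union meets only finitely many layers with any given value of $k_t$. So at each accuracy, all but finitely many of the layers it meets need no samples, and the others are finite. These layers are uniformly learnable, and Lemma 1(d) shows that $(H_k)$ is a ladder.

*Case 2: there are non-learnable classes $H_k$ whose TV-diameters tend to zero.*

Pick $P_k\in H_k$. After passing to a subsequence, $P_k$ converges pointwise to a sub-probability vector of total mass $1-\beta$.

If $\beta=0$, the convergence is in total variation. Any union of finite subclasses, one from each $H_k$, is then totally bounded, so $(H_k)$ is a ladder.

If $\beta>0$, let $\gamma=\beta/4$. For every $N$ we have $\lim_kP_k([N,\infty))\ge4\gamma$. So we can alternately choose increasing $N_t$ and $k_t$ such that $H_{k_t}$ has diameter at most $\gamma/2$ and
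$$P_{k_t}([N_t,\infty))\ge3\gamma,\qquad P_{k_t}([N_{t+1},\infty))\le\gamma/2 .$$
The classes $H_{k_t}$ are $\gamma$-layered. Finite subclasses, one from each, have diameters tending to zero, so they are uniformly learnable. By Lemma 1(d), $(H_{k_t})$ is a ladder. ∎

Both alternatives occur among non-learnable universes. For distribution learning, $U=\Delta(\mathbb N)$ violates 6, which recovers the realizable case of the theorems of [LB23]. The uniform distributions on the finite subspaces of a countable vector space over $\mathbb F_2$ are pairwise at distance at least $1/2$, so they satisfy 6. They are non-learnable, by Lemma 3 applied to the hyperplanes of $\mathbb F_2^n$.

## 4 Distribution Learning with Densities

For densities, the two criteria of [LB23] are exact, but the three notions in Theorem 1 come apart. The *$r$-neighborhood* of a class is the set of members of $U$ within distance $r$ of one of its members.

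**Theorem 2.** Let $U$ be a universe of densities.

(a) $U$ has no finitary characterization if and only if some learnable class has a non-learnable $r$-neighborhood for every $r>0$.

(b) $U$ has no weak dimension if and only if its rates are cofinal.

(c) If $U$ is boostable or has a weak dimension, then it has a finitary characterization.

**Theorem 3.** Among the universes of densities on $[0,1]$, one has a weak dimension but is not boostable, and another is boostable but has no weak dimension.

In this section $B(P,r)$ denotes a ball in $U$. A sequence $(P_n)$ *$\gamma$-concentrates* if there are sets $E_n$ with $\mu(E_n)\to0$ and $P_n(E_n)\ge\gamma$. Concentration plays the role that escape to infinity played above. Separating it from uniform integrability follows an idea of Kadec and Pełczyński [KP62].

**Lemma 5.** Suppose that every learnable class has a learnable neighborhood. Then for each $\gamma>0$ there is an $r(\gamma)>0$ with the following property: there is no $\gamma$-concentrating sequence $(P_n)$ in $U$ and no $\epsilon>0$ with $m_{B(P_n,r(\gamma))}(\epsilon)\to\infty$.

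*Proof.* Otherwise, for each $k$, the radius $1/k$ admits such a sequence and such an accuracy $\epsilon_k$. Let $(k_t)$ list every positive integer infinitely often. Choose $P_t$ and its set $E_t$ so far along the sequence for $k_t$ that
$$m_{B(P_t,1/k_t)}(\epsilon_{k_t})\ge t,\qquad P_i(E_t)\le2^{-t}\gamma\quad\text{for all }i<t .$$
The second requirement can be met by absolute continuity.

The sets $G_t=\bigcup_{u\ge t}E_u$ satisfy $P_t(G_t)\ge\gamma$ and $P_t(G_{t+1})\le\gamma/2$. So $\{P_t:t\ge1\}$ is learnable, by Lemma 1(d). Its $1/k$-neighborhood contains $B(P_t,1/k)$ whenever $k_t=k$, and is therefore non-learnable for every $k$. This is a contradiction. ∎

*Proof of Theorem 2(a) and (c).* If a learnable class has only non-learnable neighborhoods, then its $1/k$-neighborhoods form a ladder, by the consequences of Lemma 1. By Lemma 4, this gives one direction of (a), and it reduces (c) to the other direction.

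So assume that every learnable class has a learnable neighborhood. For positive integers $a,b$, let $r_{a,b}=\min\{r(1/(2b)),\,1/(2a)\}$. Call $Q$ *$(a,b,b')$-tame* if:

1. $B(P,1/a)$ is learnable for every $P\in Q$;
2. $\bar m_Q(1/(4a))\le b$;
3. $\bar m_Q(r_{a,b}/56)\le b'$.

A learnable class is tame for some triple: choose $a$, then $b$, then $b'$. Failure to be $(a,b,b')$-tame has a finite witness. These countably many failures will form a finitary characterization once we show that tame classes are learnable.

Let $Q$ be tame and let $r=r_{a,b}$. By condition 3 and Lemma 2, $Q$ is $(r/2)$-weakly learnable. Every nonempty set $Q\cap B(f,r/2)$ lies in some $B(P,r)$ with $P\in Q$. By Lemma 1(c), it suffices to show that these balls are uniformly learnable.

Suppose instead that $m_{B(P_n,r)}(\epsilon)\to\infty$ for some $P_n\in Q$, with densities $p_n$. Let $\gamma=1/(2b)$. By Lemma 5, no subsequence $\gamma$-concentrates. Since $\mu(p_n>M)\le1/M$, there is then an $M$ with $P_n(p_n>M)<\gamma$ for all but finitely many $n$. Discard the exceptions.

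By Lemma 3 and condition 2, at most $3M^b$ of the $P_n$ are pairwise more than $1/(2a)$ apart. So infinitely many of them are within $1/(2a)$ of a single $P_{n_0}$. Their balls $B(P_n,r)$ all lie in $B(P_{n_0},1/a)$, which is learnable by condition 1. This contradicts the choice of the $P_n$. ∎

For part (b) we use the following theorem of Kechris [Kec77]. *An analytic subset of $\mathbb N^{\mathbb N}$ is either eventually dominated by a single function, or contains all branches of a superperfect tree.* A nonempty tree is superperfect if every node extends to an *infinitely splitting* node, that is, one with infinitely many children.

*Proof of Theorem 2(b).* We need only show that $U$ has a weak dimension or cofinal rates. Let $D$ be a countable dense subset of $U$. For $A\subseteq D$ let $\rho_A(j)=\bar m_A(1/j)$. This is a Borel function of $A$, and by Lemma 2 it is everywhere finite exactly when $A$ is learnable. So
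$$R=\{\rho_A:A\subseteq D\text{ learnable}\}$$
is an analytic set of non-decreasing functions.

Suppose that a single $g$ eventually dominates every member of $R$. Let $d(Q)$ be the least $d$ such that $Q$ lies in the closure of some $A\subseteq D$ with $\rho_A\le g+d$, or $\infty$ if there is none. By Lemmas 2, 1(b) and 1(a), a finite value of $d(Q)$ bounds $m_Q(\epsilon,\delta)$.

Conversely, let $Q$ be learnable and nonempty. List a countable dense subset of $Q$ as $q_1,q_2,\dots$, repeating each element infinitely often, and choose $d_n\in D$ within $1/n$ of $q_n$. Then $A=\{d_n\}$ is learnable and its closure contains $Q$. Thus $d(Q)<\infty$, and $d$ is a weak dimension.

Otherwise $R$ contains the branches of a superperfect tree. Let $g$ be non-decreasing, and take infinitely splitting nodes $\sigma,\tau$ with $|\sigma|<|\tau|$. Extend $\sigma$ by a value of at least $g(|\tau|)$, and then to an infinitely splitting node longer than $\tau$. Every branch through the new node is at least $g$ on $(|\sigma|,|\tau|]$.

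Now exchange the roles of the two nodes, and repeat. This produces two members of $R$ whose maximum eventually dominates $g$. The union of the two corresponding classes is learnable, so the rates are cofinal. ∎

*Proof of Theorem 3.* Let $\sigma_i$ and $\tau_{i,l}$ be independent uniform signs on $[0,1]$. For $\eta\le1/2$ and $n\le\infty$, define the *cluster*
$$C(i,\eta,n)=\{1+\sigma_i/2+\eta\,\tau_{i,l}:1\le l\le n\}.$$
These densities are bounded by 2. Distinct members of a cluster are at distance $\eta/2$. Members of clusters with different $i$ are at distance at least $1/4$, as one sees by conditioning on the $\sigma$'s.

Let $U_1=\bigcup_{i\ge1}C(i,2^{-i},\infty)$. By Lemma 3 no infinite subclass is learnable, so $|Q|$ is a weak dimension. The clusters are non-learnable and their diameters tend to zero, so $U_1$ is not boostable.

For $U_2$, take disjoint intervals $I_1,I_2,\dots$, and place on $I_j$ a rescaled copy of $\bigcup_{n\ge1}C(n,2^{-j},n)$. A class that meets $u$ clusters on one interval has $m_Q(1/9)\ge\log_2(u/3)$, by Lemma 3.

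Conversely, suppose that $Q$ meets at most $u$ clusters on each interval. One sample reveals the interval. At any given accuracy, Lemma 1(a,b) gives a common sample bound for all but finitely many intervals, and $Q$ is finite on the remaining ones. So $Q$ is learnable, and $U_2$ is boostable.

Finally, choose one cluster, of size $n_j$, on each $I_j$. The resulting class is learnable and has $m_Q(2^{-j-3})\ge\log_2(n_j/3)$. Since the $n_j$ are arbitrary, the rates are cofinal. ∎

### 4.1 Polynomial sample complexity

Theorem 6 of [LB23] excludes finitary characterizations of polynomial learnability whose witnesses have bounded size, and leaves the general case open. In the realizable case, the bound on the witnesses cannot be dropped.

Indeed, for densities, and hence for discrete distributions, the proof of Lemma 2 gives $m_Q(7\epsilon,2/7)\le\bar m_Q(\epsilon)$. Moreover, $s(t,\epsilon,\delta)=O(\epsilon^{-2}\log(t/\delta))$. So $Q$ fails to be polynomially learnable exactly when, for every $n$, some finite $F\subseteq Q$ and some $j\ge2$ satisfy $m_F(1/j)>j^n$.

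## 5 Learning Concept Classes under a Fixed Family of Marginals

Fix a nonempty family $\mathcal P\subseteq\Delta(\mathbb N)$. The universe is now the set of all concepts $h:\mathbb N\to\{0,1\}$, and $m_H$ is the sample complexity of the labeled distributions given by $P\in\mathcal P$ and $h\in H$.

Finite concept classes are learnable. Lemmas 2 and 4 remain valid with "finite" referring to sets of concepts, because finitely many labeled distributions involve only finitely many concepts.

**Theorem 4.** For every $\mathcal P$, the following are equivalent.

1. There is a weak dimension.
2. There is a finitary characterization.
3. The rates are not cofinal.
4. (*Graded boosting.*) For every $g\in\mathbb N^{\mathbb N}$ there is a $k$ such that every $H$ with $m_H(1/j)\le g(j)$ for all $j\le k$ is learnable.

Call such a family *characterizable*. To describe the convex ones, put
$$\varphi(A)=\sup_{P\in\mathcal P}P(A),\qquad\psi(A)=\lim_{N\to\infty}\varphi(A\cap[N,\infty)),\qquad X_c=\{x:\varphi(\{x\})\ge c\}.$$

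**Theorem 5.** A convex family is characterizable if and only if $\psi(\mathbb N\setminus X_c)=0$ for some $c>0$. In that case the VC-dimension of the restriction of $H$ to $X_c$ is a weak dimension.

**Theorem 6.** Some characterizable family is not boostable. Moreover, consider the families of finitely supported distributions with rational weights, viewed as subsets of a countable set. Among these, the characterizable families form a $\mathbf\Pi^1_1$-hard set, which is therefore not Borel.

We use one lower bound throughout. Say that $H$ *shatters* a collection of disjoint sets if every assignment of a constant label to each set is realized by some concept. If $H$ shatters $n$ sets, each of mass at least $\eta/n$ under one $P\in\mathcal P$, then
$$m_H(\eta/8)\ge\kappa n-2,\tag{2}$$
where $\kappa>0$ is an absolute constant. Indeed, the Gilbert–Varshamov bound gives $2^{\kappa n}$ concepts that pairwise disagree on mass more than $\eta/4$. Apply Lemma 3 with $M=2$, taking as reference measure $P$ with uniform labels.

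For $I\subseteq\mathbb N$, write $H_I=\{h\cdot\mathbf 1_I:h\in H\}$.

*Proof of Theorem 4.* For a finite sequence $\sigma$, let $\mathcal C_\sigma$ consist of the classes with $m_H(1/j)\le\sigma_j$ for all $j\le|\sigma|$.

Suppose first that every $g$ has an initial segment $\sigma$ for which $\mathcal C_\sigma$ is uniformly learnable. Then 4 holds. Enumerate all such sequences as $\sigma^1,\sigma^2,\dots$. The least $i$ with $H\in\mathcal C_{\sigma^i}$ is a weak dimension, which gives 1 and 3. By Lemma 2, the properties "some finite subclass is not in $\mathcal C_{\sigma^i}$" form a finitary characterization.

Otherwise, fix $g$ such that no $\mathcal C_k:=\mathcal C_{(g(1),\dots,g(k))}$ is uniformly learnable. Choose $\epsilon_k$ such that $m_H(\epsilon_k)$ is unbounded on $\mathcal C_k$. We refute all four statements, using three observations.

*(i) For each $\epsilon$, the quantity $m_{H_I}(\epsilon)$ is bounded over all $I$, all $k\ge\lceil16/\epsilon\rceil$ and all $H\in\mathcal C_k$.*

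Let $j=\lceil16/\epsilon\rceil$. Draw $g(j)$ points and run a learner for $H$, of accuracy $1/j$, on every labeling of them. Multiply the outputs by $\mathbf 1_I$ and select among them. This achieves accuracy $4/j$ with probability at least $5/7$. Now apply Lemma 1(a).

*(ii) For all $k$ and $N$, the quantity $m_{H_I}(\epsilon_k/12)$ is unbounded over $H\in\mathcal C_k$ and finite intervals $I=[N,N')$.*

Suppose it is bounded, and let $\epsilon=\epsilon_k/12$. Draw $\lceil2/\epsilon\rceil$ points, and take $N'$ larger than all of them and than $N$. With probability at least $1-e^{-2}>6/7$, the set $[N',\infty)$ has mass at most $\epsilon$. From fresh samples, with the other labels set to zero, learn $H_{[0,N)}$ and $H_{[N,N')}$ to accuracy $\epsilon$. The first of these classes has at most $2^N$ members. Use the two predictors on their intervals, and predict zero elsewhere. The error is at most $3\epsilon$ with probability at least $4/7$. Lemma 1(a) now bounds $m_H(\epsilon_k)$ on $\mathcal C_k$, a contradiction.

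*(iii) If classes $F_t$ are supported on disjoint sets, then $m_{\bigcup F_t}(\epsilon,2/7)\le\lceil2/\epsilon\rceil+\sup_tm_{F_t}(\epsilon)$.*

A positive example among the first $\lceil2/\epsilon\rceil$ points reveals $t$, and we then learn $F_t$. If there is none, predict zero.

Let $(k_t)$ list every positive integer infinitely often. By (ii), there are disjoint finite intervals $I_t$ and classes $F_t$, each of the form $H_{I_t}$ with $H\in\mathcal C_{k_t}$, such that $m_{F_t}(\epsilon_{k_t}/12)\ge t$. Each $H_k=\bigcup\{F_t:k_t=k\}$ is non-learnable.

By (i), (iii) and Lemma 1(a), for each $j$ there is a $g'(j)$ with $m_{H_k}(1/j)\le g'(j)$ for all large $k$. So 4 fails for $g'$.

Finally, finite subclasses of the $H_k$ can be covered using finitely many $F_t$ for each $k$. By (i), the $F_t$ used are uniformly learnable, and by (iii) their union is learnable. Thus $(H_k)$ is a ladder, and 1, 2 and 3 fail by Lemma 4. ∎

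*Proof of Theorem 5.* A class that shatters arbitrarily large subsets of some $X_c$ is non-learnable. To see this, take $n$ shattered points, and average $n$ members of $\mathcal P$ that give these points mass at least $c/2$, one for each point. Then apply (2) with $\eta=c/2$.

Suppose that $\psi(\mathbb N\setminus X_c)=0$, and that $H$ has VC-dimension $d$ on $X_c$. Given $\epsilon$, choose $N$ with $\varphi([N,\infty)\setminus X_c)\le\epsilon/2$, and let $I=X_c\cup[0,N)$. The class $H_I$ has VC-dimension at most $d+N$, and learning it to accuracy $\epsilon/2$ suffices. So $d$ is a weak dimension.

Now suppose that $\psi(\mathbb N\setminus X_c)>0$ for all $c$, and let $\beta$ be the infimum of these values. We show that $H^\eta=\{\mathbf 1_A:\varphi(A)\le\eta\}$ is non-learnable for every $\eta>0$. The zero predictor has error at most $\eta$ on $H^\eta$, so the classes $H^{1/k}$ will then form a ladder.

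If $\beta>0$, we may assume $\eta<\beta$. Given $n$, let $c=\eta/(4n)$. Adding the points of $\mathbb N\setminus X_c$ one at a time produces a set $A$ with $\eta-c<\varphi(A)\le\eta$. Some $P\in\mathcal P$ has $P(A)\ge\eta/2$, and its atoms in $A$ are smaller than $c$. Hence $A$ contains $n$ disjoint sets of mass at least $c$, and $H^\eta$ shatters them. By (2), $m_{H^\eta}(\eta/32)=\infty$.

If $\beta=0$, choose $c$ and $N$ such that $Y=[N,\infty)\setminus X_c$ has $\varphi(Y)\le\eta$. Since $\psi(Y)>0$, there is a $c'$ with $\psi(\mathbb N\setminus X_{c'})<\psi(Y)$. Then $Y\cap X_{c'}$ is infinite, and $H^\eta$ shatters it. So $H^\eta$ is non-learnable by the first paragraph. ∎

*Proof of Theorem 6.* Assign disjoint infinite blocks $Y_\tau\subseteq\mathbb N$ to the finite increasing sequences $\tau$ of positive integers. Let $\mathcal P_\tau$ consist of the finitely supported rational distributions on $Y_\tau$ such that, for each $i\le|\tau|$, some $\tau_i$ points carry mass at least $1-2^{-i}$.

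For a nonempty tree $T$ of such sequences, let $\mathcal P_T=\bigcup_{\tau\in T}\mathcal P_\tau$. We claim that $\mathcal P_T$ is characterizable if and only if $T$ has no infinite branch.

Put $\tau_{|\tau|+1}=\infty$, and let $d_\tau$ be the VC-dimension of $H$ on $Y_\tau$. If $i\le|\tau|+1$, and $S\subseteq Y_\tau$ is finite with $|S|\le\tau_i$ and $x\in S$, then
$$(1-2^{1-i})\,\delta_x+2^{1-i}\,\mathrm{Unif}(S)\in\mathcal P_\tau .$$
By (2), for every learnable $H$ there is therefore a function $b$ such that
$$\min(d_\tau,\tau_i)\le b(i)\qquad\text{for all }\tau\in T\text{ and }i\le|\tau|+1.\tag{3}$$

Suppose that $T$ has no infinite branch. By König's lemma, the subtree of sequences with $\tau_i\le b(i)$ for all $i\le|\tau|$ has finite height $\ell$. For any $\tau\in T$, the first index $i$ with $\tau_i>b(i)$ is then at most $\ell+1$, and (3) gives $d_\tau\le b(i)$. So $\sup_{\tau\in T}d_\tau<\infty$. Conversely, this supremum bounds the sample complexity, since one example reveals the block. It is therefore a weak dimension.

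Next, let $H^\tau$ be the class of all concepts supported in $Y_\tau$, for $\tau\in T$. It is non-learnable, by (3) with $i=|\tau|+1$. On the other hand, after $m$ samples the expected unseen mass among $\tau_i$ given points is at most $\tau_i/m$. So memorization and Markov's inequality give
$$m_{H^\tau}(2^{1-i})\le7\cdot2^i\tau_i\qquad\text{for }i\le|\tau| .$$
Along an infinite branch, these classes violate graded boosting. This proves the claim.

The tree consisting of the empty sequence and all $\tau$ with $|\tau|\le\tau_1$ has no infinite branch, but contains arbitrarily long sequences. Its family is characterizable, and the classes $H^\tau$ show that it is not boostable. Finally, $T\mapsto\mathcal P_T$ is continuous, and the trees without an infinite branch form a $\mathbf\Pi^1_1$-complete set. ∎

## 6 Discussion

For classes of distributions over a countable domain, the gap between weak and strong learning is the only cause of uncharacterizability. The impossibility theorems of [LB23] hold in every universe with such a gap, and in no other. For densities, their two criteria remain exact. For concept classes under a fixed family of marginals, boosting must be allowed to depend on the sample sizes at coarser accuracies.

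Theorem 2(a) does need a dominating measure. Consider the laws of $(x,q(x))$, where $x$ is uniform on $[0,1]$ and $q$ is a real polynomial, and allow arbitrary Borel learners. These laws are pairwise singular, so small neighborhoods add nothing to a class. Every countable subclass is learnable from one sample. The whole universe is non-learnable: under a Gaussian prior on polynomials of degree $m$, the posterior after $m$ samples has no atoms, while an output is within $1/3$ of at most one member. So there is no finitary characterization, since its witnesses would form a countable non-learnable class.

Our results on distribution learning concern the realizable case. We do not settle the corresponding questions for 3-agnostic learning, or for the distribution-free learning of real-valued function classes.

## A Proofs

*Proof of Lemma 1.* (a) Run all $u$ learners on each of $t$ independent samples. With probability at least $1-2^{-t}$, some output has loss at most $\epsilon$. Select among the outputs using fresh data.

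(b) For the first statement, output any $f$ that has loss at most $\epsilon/3$ on one member of the class. For the second, moving the target by $\gamma$ changes the law of the sample by at most $m\gamma$, and the loss by at most $2\gamma$.

(c) Learn to accuracy $r$, obtaining an output $f$. Then run a learner for $Q\cap B(f,r)$ on fresh data.

(d) Draw $O(\gamma^{-2})$ points, and find the first $t$ for which $G_{t+1}$ has empirical mass below $3\gamma/2$. The sets are nested, so Hoeffding's inequality for just two of them shows that this is the target's index with probability at least $6/7$. Run the learner for $Q_t$ on fresh data, and apply (a). ∎

*Proof of Lemma 2.* By Lemma 1(a), it suffices to bound $m_Q(7\epsilon,1/2)$ in terms of $\epsilon$ and $m$.

*Countable domains.* Let $\gamma=\epsilon/(14m+14)$. For each $N$, the class $Q_N=\{P\in Q:P([N,\infty))\le\gamma\}$ contains a finite $2\gamma$-net. So $m_{Q_N}(2\epsilon,2/7)\le m$, by Lemma 1(b). Draw $\lceil2/\gamma\rceil$ points, and let $N$ exceed the largest by one. The target lies outside $Q_N$ with probability at most $e^{-2}<1/7$. Now learn $Q_N$ on fresh data.

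*Densities.* Let $q_1,q_2,\dots$ be dense in $Q$. For each finite $F\subseteq Q$, fix a learner $A_F$ that uses $m$ samples. Let $\phi_i^F(S)$ indicate that $i$ is the least index with $\mathrm{TV}(A_F(S),q_i)\le2\epsilon$.

By the Banach–Alaoglu and Tychonoff theorems, as $F$ increases, $(\phi_i^F)_i$ has a cluster point $(\phi_i)_i$ in the product of the weak\* topologies of $L^\infty(\mu^m)$. We may choose versions with $\phi_i\ge0$ and $\sum_i\phi_i\le1$.

Given $P\in Q$, choose $i_P$ with $\mathrm{TV}(q_{i_P},P)\le\epsilon$, and let $J=\{i\le i_P:\mathrm{TV}(q_i,P)\le3\epsilon\}$. Whenever $P\in F$,
$$\sum_{i\in J}\int\phi_i^F\,dP^m\ge6/7 .$$
The sum is finite, so the same inequality holds for the $\phi_i$. By Markov's inequality, $\sum_{i\in J}\phi_i(S)>1/2$ with probability at least $5/7$.

Output the first $q_j$ for which the indices $i$ with $\mathrm{TV}(q_i,q_j)\le4\epsilon$ have total weight $\sum_i\phi_i(S)>1/2$, or $q_1$ if there is none. On the event above, $j=i_P$ qualifies, and every qualifying set of indices meets $J$. So the output is within $7\epsilon$ of $P$. ∎

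*Proof of Lemma 3.* Let $\nu$ be the reference measure, and let $A_i$ be the set of samples on which the learner succeeds for $P_i$. These sets are disjoint, and
$$6/7\le P_i^m(A_i)\le m\gamma+M^m\nu^m(A_i).$$
Hence $\nu^m(A_i)\ge M^{-m}/3$ for every $i$. ∎
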